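# Safety in Numbers: Near-Optimal Regret for Cooperative Multi-Agent Linear Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative learners face a joint action space that is exponential in the size of the team. Zohar, Mannor and Tennenholtz study this difficulty in a linear bandit where $n$ agents, each with $K$ actions, share an adaptively chosen context in $\mathbb R^d$, and rewards are observed by group. For a single learner, adaptive contexts are known to cost a polynomial factor in regret. We show that a large team avoids this cost. Once $n$ and the horizon $T$ exceed a fixed polynomial in $K$, $d$ and logarithmic terms, a decentralized polynomial-time algorithm has expected regret $\widetilde O(n\sqrt{KdT})$ for every partition into groups. This is optimal up to logarithms, even for contexts fixed in advance. For teams of any size we prove the bound $\widetilde O(n\sqrt{KdT}\min\{K^{1/4},\sqrt d\})$. It is optimal up to logarithms when $n\le d/\sqrt K$, and for every $n$ when the agents have separate contexts.

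## 1 Introduction

In cooperative multi-agent learning, a team tries to maximize the sum of its members' rewards. Feedback is often available only for groups, so each agent must separate its own contribution from those of its teammates.

Zohar, Mannor and Tennenholtz (2021) quantify the value of local feedback in a linear bandit. For a partition $\mathcal P$ of the agents, their Theorem 1 bounds the regret of Multi-OFUL by $\widetilde O(d\sqrt{nK_{\mathcal P}T})$ under unit noise, where $K_{\mathcal P}=\sum_{J\in\mathcal P}K^{|J|}$. (The factor $\sqrt n$ comes from a term $\sqrt{\log K^n}$, which their $\widetilde O$ absorbs and ours does not.)

General linear bandit algorithms already remove the exponential dependence on $|J|$. The harder obstacle is that contexts are chosen adaptively. An adversary who has seen the noise can aim the next context at the learner's estimation error, and Jin (2026) showed that this raises the minimax regret of linear bandits polynomially.

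A team has a possible defense. Consider many shops that set prices after reading one market report. A report can be tailored to mislead one shop, but it is too short to mislead them all. This observation alone proves little, because over $T\gg n$ rounds the adversary sends far more than one bit per agent. We turn it into a proof by making each agent's estimates depend, approximately in distribution, on only a small sample of the contexts.

We make three contributions. We show that large teams attain the optimal rate for non-adaptive contexts (Section 3.1). We bound the regret for every team size and partition (Section 3.2). Finally, we prove lower bounds showing that the first result needs both a large team and a shared context (Section 3.3).

## 2 Preliminaries

Let $\mathcal P$ be a partition of $[n]$ and let $K\ge2$. In round $t$, an adversary who knows the parameters and the entire past reveals $x_t\in\mathbb R^d$. Each agent $i$ picks $a_i(t)\in[K]$, and each group $J\in\mathcal P$ observes
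$$r_J(t)=\sum_{i\in J}\langle x_t,\theta_{i,a_i(t)}\rangle+\eta_J(t).$$
The regret is
$$\mathrm{Regret}(T)=\sum_{t\le T}\sum_{i\le n}\Big(\max_k\langle x_t,\theta_{i,k}\rangle-\langle x_t,\theta_{i,a_i(t)}\rangle\Big).$$

**Assumption 1.** We have $\|x_t\|\le S_x$ and $\|\theta_{i,k}\|\le S_\theta$. At each presented context, every joint action has mean group rewards in $[-1,1]$. Given the past, the context and the agents' current choices, the $\eta_J(t)$ are independent across $J$ and $R$-subgaussian, with $R\ge1$.

This is the model of Zohar et al. with $R=\max\{1,R_{\max}\}$. We also consider *local contexts*, where agent $i$ has its own $x_{t,i}$.

Put $S=1+S_xS_\theta$, $D=Kd$, $\Delta_\ell=2^{-\ell}$ and
$$L=\lceil10\log(4nKdTS/\delta)\rceil,$$
with $\delta=1$ for bounds in expectation. The letters $c,C$ denote positive universal constants.

### 2.1 Duels

For the upper bounds we rescale so that $R=1$, $\|x_t\|\le1$ and $\|\theta_{i,k}\|\le S$. Let $\mathcal F_t$ contain everything up to and including $x_t$. When one agent is under discussion we drop $i$. We write $\theta\in\mathbb R^D$ for its stacked parameters, $y_t$ for its group's reward, and
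$$\mu_t(k)=\langle x_t,\theta_k\rangle,\qquad \mathrm{gap}_t(k)=\max_{k'}\mu_t(k')-\mu_t(k)\le2,\qquad \phi(x,k,k')=(e_k-e_{k'})\otimes x .$$

To *duel* two action distributions $p,p'$, the agent draws a private fair sign $\chi$. It plays from $p$ if $\chi=1$ and from $p'$ otherwise, and records the outcome $2\chi y_t$. Its teammates randomize independently of $\chi$, so the outcome has conditional mean $\mu_t(p)-\mu_t(p')$. By Hoeffding's lemma, the centered outcome is subgaussian with variance proxy $8$.

### 2.2 Standard Tools

**(F1)** Ridge regression with regularizer $\lambda$, predictable features, regularized Gram matrix $V$ and noise proxy $\sigma^2$ satisfies
$$\|\hat\theta-\theta\|_V\le\sigma\sqrt{\log\det(V/\lambda)+2L}+\sqrt\lambda\|\theta\|$$
at all times, with probability at least $1-e^{-L}$ (Abbasi-Yadkori et al. 2011, Theorem 2).

**(F2)** If $V\succ0$ and $W\succeq0$, then $\min\{1,\operatorname{tr}(V^{-1}W)\}\le2\log\frac{\det(V+W)}{\det V}$.

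**(F3)** A martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$, exceeds $C(\sqrt{vu}+au)$ with probability at most $e^{-u}$ (Freedman 1975).

## 3 Regret Bounds for Partitioned Rewards

This section states the results and compares them with earlier bounds. The proofs are in the appendix.

### 3.1 Large Teams

**Theorem 1.** *Suppose $n,T\ge(KdL)^{300}$. For every partition and every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le CL^2\,Rn\sqrt{KdT}.$$
*It runs in polynomial time. The agents share a random seed and exchange no messages.*

We have not optimized the exponent $300$. What matters is that the required team size depends only polylogarithmically on $T$.

### 3.2 Teams of Any Size

Let $\kappa_p=\min\{\sqrt K,d/p\}$.

**Theorem 2.** *For all $n$, $T$ and $\mathcal P$, with shared or local contexts, Algorithm 2 satisfies, with probability at least $1-\delta$,*
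$$\mathrm{Regret}(T)\le CL^{7/2}\,Rn\sqrt{KdT\kappa_1}.$$

The table compares these bounds for $R=1$, omitting logarithms. General methods are applied to each group as a linear bandit of dimension $|J|Kd$.

| Method | Any partition | Singleton groups |
|---|---|---|
| Multi-OFUL (Zohar et al. 2021) | $d\sqrt{nK_{\mathcal P}T}$ | $nd\sqrt{KT}$ |
| Inverse gap weighting (Zhu et al. 2022) | $nK\sqrt{dT}$ | $nK\sqrt{dT}$ |
| Repair sequences (Jin 2026) | $n(Kd)^{3/4}\sqrt T$ | $nK^{3/4}\sqrt{dT}$ |
| Theorem 2 | $n\sqrt{KdT}\min\{K^{1/4},\sqrt d\}$ | same |
| Theorem 1 (large teams) | $n\sqrt{KdT}$ | same |

Theorem 2 extends the best of the earlier singleton bounds to every partition, including a single global reward. Theorem 1 gains a further factor $\min\{K^{1/4},\sqrt d\}$, and is new even for singletons.

### 3.3 Lower Bounds

**Theorem 3.** *Let $p=n$ for a shared context and $p=1$ for local contexts. Suppose $T\ge Kd^2R^2\max\{n,1/(S_xS_\theta)\}^2$. For every partition and every algorithm, possibly centralized, some instance with Gaussian noise satisfies Assumption 1 and has*
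$$\mathbb E\,\mathrm{Regret}(T)\ge c\,Rn\sqrt{KdT\max\{1,\kappa_p/\log(2nK)\}}.$$

For long horizons, this determines the minimax regret up to logarithms in three settings:

- With a shared context and $n\ge(KdL)^{300}$, it is $Rn\sqrt{KdT}$.
- With a shared context and $n\le d/\sqrt K$, it is $RnK^{3/4}\sqrt{dT}$.
- With local contexts and any $n$, it is $Rn\sqrt{KdT\kappa_1}$.

In each setting the rate is the same for all partitions with noise level $R$. We do not determine the rate for a shared context and intermediate $n$.

## 4 Decentralized Elimination

### 4.1 Elimination with Sampled Contexts

Set
$$N=KdL,\qquad \epsilon=N^2/\sqrt T,\qquad \rho=N^{20},\qquad \lambda=1/(KS^2),\qquad \beta=3\sqrt L,\qquad q_\ell=\min\{1,\epsilon/\Delta_\ell\}.$$
Let $m$ be the least integer with $\Delta_m\le L\sqrt{N/T}$. Split time into $N^4$ blocks of $H=\lfloor T/N^4\rfloor$ rounds, and play arbitrarily in the leftover rounds.

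Let $\bar x$ be $x$ with each coordinate rounded toward zero to a multiple of $e^{-L}$. There are at most $e^{2dL}$ rounded contexts, and rounding changes each mean by at most $T^{-4}$. Each agent keeps two structures.

**The guard** provides crude bounds that hold against any adversary. It runs ridge regression with regularizer $\lambda$ on its own duels, using the features $\phi(x_t,k,k')$. With its Gram matrix $V$ and estimated means $\hat\mu$, define
$$w(k,k')=5\sqrt N\,\|\phi(x_t,k,k')\|_{V^{-1}},\qquad \underline g(k)=\max_{k'}\{\hat\mu(k')-\hat\mu(k)-w(k,k')\}.$$
A pair is *open* if $w(k,k')>\epsilon+\max\{\underline g(k),\underline g(k')\}$. Any maximizer of $\hat\mu$ has $\underline g=0$.

**The ladder** performs fine elimination. Level $\ell\le m$ holds $(V_\ell,\hat\theta_\ell)$, initially $(\lambda I,0)$ and frozen during each block. On input $\bar x$, start from $A^1=[K]$ and process the levels in order.

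- If some $k,k'\in A^\ell$ have $\beta\|\phi(\bar x,k,k')\|_{V_\ell^{-1}}>\Delta_\ell$, stop and *propose* the first such pair.
- Otherwise let $A^{\ell+1}$ contain the actions of $A^\ell$ whose mean at $\bar x$ under $\hat\theta_\ell$ is within $\Delta_\ell$ of the largest in $A^\ell$.

If nothing is proposed, the ladder stops at level $m+1$. Put $\psi_\ell(\bar x)=q_\ell\,\phi(\bar x,k,k')/(8\sqrt L)$ if level $\ell$ proposes $(k,k')$, and $\psi_\ell(\bar x)=0$ otherwise. A proposal at level $\ell$ is *permitted* if both of its actions have $\underline g\le5\Delta_\ell$.

**Algorithm 1.** In round $t$, run the ladder on $\bar x_t$, let $\ell$ be its stopping level, and toss a private fair coin.

1. On heads, if there is an open pair, duel the one with the largest $w$ and update the guard.
2. On tails, if there is a permitted proposal, duel it with probability $q_\ell$. After such a duel, draw $z_t\in\{\pm1\}$ with mean $\chi\cdot\mathrm{clip}_{[-1,1]}(y_t/(2\sqrt L))$. In all other rounds, $z_t$ is a fair sign.
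3. If no duel takes place, play an action of $A^\ell$ with $\underline g\le\epsilon$. If there is none, play any action with $\underline g=0$.

After block $b$, draw $\rho+\rho^5$ of its rounds independently and uniformly, using fresh randomness common to all agents. Let $Z_b$ list their rounded contexts. The first $\rho$ form the *pilot* sample and the rest form the *main* sample. For each $\ell\le m$, compute
$$G_\ell=\frac\lambda TI+\sum_{\rm pilot}\psi_\ell\psi_\ell^\top,\qquad \psi_\ell^\circ=\psi_\ell\,\mathbf 1\{\|\psi_\ell\|_{G_\ell^{-1}}\le1\},\qquad U_\ell=\frac H{\rho^2}G_\ell,$$
$$W_{b,\ell}=U_\ell+\frac H{\rho^5}\sum_{\rm main}\psi^\circ_\ell\psi_\ell^{\circ\top},\qquad o_{b,\ell}=\sum_{t\in\text{block}}\psi_\ell^\circ(\bar x_t)z_t+U_\ell^{1/2}g_\ell,$$
where $g_\ell$ is a private standard Gaussian vector. We call $(o_{b,\ell})_\ell$ the *summary* of the block. Finally, set
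$$V_\ell=\lambda I+\sum_{b'\le b}W_{b',\ell},\qquad \hat\theta_\ell=V_\ell^{-1}\sum_{b'\le b}o_{b',\ell}.$$

The summaries use the rewards of the whole block, while the Gram matrices use only the sample. Converting rewards to signs prevents the adversary from steering the summaries through the noise variance.

### 4.2 Elimination with Forecasters

A *$(\Delta,s)$-forecaster* receives $x_t$ and a set $A$ with $s\le|A|<2s$. It predicts the vector
$$\nu(k)=\mu_t(k)-\mu_t(\mathrm{Unif}(A)),\qquad k\in A.$$
A prediction $\hat\nu$ is a *mistake* if $\|\hat\nu-\nu\|_\infty>6\Delta$. If the forecaster is then *activated*, it conducts a duel within $A$. Otherwise its state is unchanged. Lemma 2 constructs such forecasters, using exponential time.

**Algorithm 2.** Let $\mathcal C=Kd\kappa_1L^5$, and let $m\ge1$ be least with $2^m\ge\sqrt{T/\mathcal C}$. Each agent keeps a $(\Delta_\ell,s)$-forecaster for every $\ell\le m$ and every power of two $s\le K$. In each round:

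1. Set $A^1=[K]$. For $\ell=1,\dots,m$, query the level-$\ell$ forecaster of the appropriate size on $A^\ell$, and set $A^{\ell+1}=\{k\in A^\ell:\hat\nu(k)\ge\max\hat\nu-12\Delta_\ell\}$.
2. Privately draw a level $\ell_t$ with probabilities $\pi_\ell=2^\ell/(2^{m+1}-2)$, and activate the forecaster queried at that level.

## 5 Related Work

**Linear bandits.** For contexts fixed in advance, Auer (2002) and Chu et al. (2011) obtain narrow confidence intervals by keeping the levels of an elimination scheme independent. Our ladder is their scheme. Adaptive contexts destroy that independence, and Lemma 1 recovers its consequences for most agents. The level probabilities in Algorithm 2 are a form of inverse gap weighting (Foster and Rakhlin 2020; Zhu et al. 2022).

**Adaptive contexts.** The closest work is Jin (2026), who proves the rate $K^{1/4}\sqrt{dT}$, up to logarithms, for menus of $K\le d$ arbitrary vectors. Theorem 2 borrows that paper's experts indexed by repair sequences, and Theorem 3 adapts its Gaussian planting. We add repairs that track the baseline of a duel, and a way to plant for many agents through one context under summed feedback.

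**Confounded rewards.** Cancelling an unknown offset by randomizing the action follows Greenewald et al. (2017) and Krishnamurthy et al. (2018).

**Sampling and adaptivity.** Union bounds over short transcripts are standard in adaptive data analysis (Dwork et al. 2015). Our pilot sample uses the leverage argument of Cohen et al. (2015), and our Gaussian comparison uses Lindeberg's replacement method.

## 6 Conclusion and Future Work

Adaptive contexts impose a polynomial penalty on small teams, and this penalty disappears for large teams that share a context. We conjecture that Theorem 3 is tight up to logarithms for every $n$, so that about $d$ agents would suffice. Our upper bound needs far more. A high-probability form of Theorem 1 is also left for future work.

## Appendix: Missing Proofs

### A. Proofs for Large Teams

Call $\bar x$ *valid* for an agent in block $b$ if the estimates used during that block satisfy
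$$|\langle\phi(\bar x,k,k'),\hat\theta_\ell-\theta\rangle|\le\beta\|\phi(\bar x,k,k')\|_{V_\ell^{-1}}\quad\text{for all }\ell,k,k'.$$
The agent *fails* in block $b$ if $Z_b$ contains an invalid context, or if these estimates violate
$$\|\hat\theta_\ell-\theta\|_{V_\ell}\le\beta\sqrt D\quad\text{for all }\ell.\tag{1}$$

**Proof of Theorem 1.** Fix an agent. The Gram matrices of its guard and ladder always satisfy $\log\det(V/\lambda)\le DL=N$.

*The guard.* By (F1), with probability at least $1-e^{-L}$, the width $w(k,k')$ always bounds the guard's error on $\mu_t(k)-\mu_t(k')$. The exceptional event and the leftover rounds cost $O(\sqrt T)$. We therefore consider only rounds in which these error bounds hold.

Let $w_t$ be the largest width of an open pair, truncated at $1$, with $w_t=0$ if no pair is open. An optimal action $k^*$ has $\underline g(k^*)=0$, and $\mathrm{gap}_t(k)\le\underline g(k)+2w(k,k^*)$. Considering whether $(k,k^*)$ is open gives
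$$\underline g(k)\le\mathrm{gap}_t(k)\le3\underline g(k)+2\epsilon+2w_t.\tag{2}$$
In particular, a guard duel costs at most $7w_t$.

In such a duel, $w_t\le w_t^2/\epsilon\le25N\min\{1,\|\phi\|_{V^{-1}}^2\}/\epsilon$. By (F2) and the fairness of the coin,
$$\mathbb E\sum_tw_t\le100N^2/\epsilon=100\sqrt T.$$

*The cost of a round.* Let $\ell$ be the stopping level and put $\epsilon_\ell=q_\ell\Delta_\ell=\min\{\Delta_\ell,\epsilon\}$. By (2) and the permission rule, the expected cost is at most $C(\epsilon+w_t)$.

Suppose $\bar x_t$ is valid. Then its best action survives every elimination, so all actions of $A^\ell$ have gap at most $5\Delta_\ell$, allowing for rounding. Any proposal is permitted, and step 3 plays inside $A^\ell$. The expected cost is then at most $C(\epsilon_\ell+w_t)$.

*The number of proposals.* Fix $\ell\le m$. Among $\rho+1$ independent draws from a block, the ridge leverage scores of the $\psi_\ell$ sum to at most $D$. The last draw has $\|\psi_\ell\|_{G_\ell^{-1}}>1$ exactly when its score exceeds $1/2$. By exchangeability, at most $2DT/\rho$ rounds have $\psi_\ell\ne\psi^\circ_\ell$ in expectation.

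Let $\hat n_b\le H$ be $H$ times the fraction of the main sample with $\psi_\ell^\circ\ne0$. It is an unbiased estimate of the number of such rounds in block $b$. Every proposal has $\|\psi_\ell\|_{V_\ell^{-1}}>\epsilon_\ell/(24L)$, so
$$\operatorname{tr}(V_\ell^{-1}W_{b,\ell})\ge\hat n_b\epsilon_\ell^2/(24L)^2.$$
By (F2), the expected number of proposals at level $\ell$ is at most
$$2N\big(H+(24L/\epsilon_\ell)^2\big)+2DT/\rho.$$

Multiply this by $\epsilon_\ell$ and sum over the $m\le L$ levels. Add $T\Delta_{m+1}$ for the rounds without a proposal. The total is at most
$$C\big(\sqrt T+NL^2(\Delta_m^{-1}+m/\epsilon)+T\Delta_m\big)\le CL^2\sqrt{KdT}.$$

*Invalid contexts.* The first entry of $Z_b$ is uniform over its block. Hence the expected number of invalid rounds is at most $T\Pr(\text{the agent ever fails})$. By Lemma 1, their additional cost over all agents is at most $CnT\epsilon N^{-2}=Cn\sqrt T$. Summing over agents and undoing the rescaling proves the theorem. ∎

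**Lemma 1.** *Under the conditions of Theorem 1, $\frac1n\sum_i\Pr(\text{agent }i\text{ ever fails})\le CN^{-2}$.*

**Proof.** *Step 1: an ideal process.* Call any possible sequence of samples $Z=(Z_b)_b$ a *candidate*. The logarithm of the number of candidates is at most $\Lambda=2N^{105}$.

An agent's ladder is a function of the earlier samples and its earlier summaries. For a fixed candidate, define an ideal process by the same updates, but with
$$o_{b,\ell}=W_{b,\ell}\theta+W_{b,\ell}^{1/2}\zeta_{b,\ell},$$
where the $\zeta_{b,\ell}$ are independent standard Gaussian vectors.

The function $\psi_\ell$ depends only on $V_\ell$ and on the levels below $\ell$. So, conditionally on all $\zeta_{b,\ell'}$ with $\ell'<\ell$, the matrices $W_{b,\ell}$ are deterministic. The vector $V_\ell^{1/2}(\hat\theta_\ell-\theta)$ is then Gaussian, with covariance at most $I$ and mean of norm at most $1$.

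Failure requires one of at most $N^{110}$ unit projections of these vectors to exceed $\beta$ in absolute value. For (1) we use the coordinate projections. Each such event has probability at most $2e^{-2L}$, so the ideal failure probability is at most $e^{-L}$.

Let $\Phi^Z_{i,b}$ be the ideal probability that agent $i$ ever fails, given its first $b-1$ summaries. Evaluate it at the real samples and real summaries. It starts at most at $e^{-L}$ and ends at the indicator of real failure. Since there are $N^4$ blocks, it suffices to prove, for each $b$,
$$\mathbb E\,\frac1n\sum_i\big(\Phi^Z_{i,b+1}-\Phi^Z_{i,b}\big)\le CN^{-6}.\tag{3}$$

*Step 2: the signs.* Let $\bar z_t=\mathbb E[z_t\mid\mathcal F_t]$ and $\psi=\sum_\ell\psi_\ell$, where at most one term is nonzero. Clipping changes the conditional mean of $y_t/(2\sqrt L)$ by at most $e^{-L}$. Therefore
$$|\bar z_t-\langle\psi(\bar x_t),\theta\rangle|\le T^{-3}\tag{4}$$
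unless a proposal is refused, in which case $\bar z_t=0$.

Under (1), two actions of $A^\ell$ with $\ell\ge2$ have means at $\bar x_t$ that differ by at most $(1+\sqrt D)\Delta_{\ell-1}\le4\sqrt D\Delta_\ell$. The last bound also holds for $\ell=1$. Thus (1) implies, throughout the block,
$$|\langle\psi(\bar x_t),\theta\rangle|\le N^3/\sqrt T,\qquad|\bar z_t|\le N^3/\sqrt T.\tag{5}$$

We also claim that, for $\mathcal F_t$-measurable coefficients $\alpha_i$,
$$\operatorname{Var}\Big(\sum_i\alpha_iz_{t,i}\,\Big|\,\mathcal F_t\Big)\le6\|\alpha\|^2.\tag{6}$$
Let $\chi_i$ be the sign of agent $i$'s ladder duel, or $0$ if there is none. Put $X_J=\sum_{i\in J}\alpha_i\chi_i$, so that $\sum_J\mathbb EX_J^2\le\|\alpha\|^2$. The law of total variance gives three contributions.

- The independent rounding to signs contributes at most $\|\alpha\|^2$.
- The noise is independent across groups, so it contributes at most $\sum_J\mathbb EX_J^2$.
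- Given the agents' choices, the mean is $\sum_JX_Jf_J/(2\sqrt L)$, where $f_J\in[-1,1]$ is the mean reward of $J$. The clipping error in this expression is at most $e^{-L}\sqrt n\|\alpha\|\le\|\alpha\|$. The terms are independent across $J$, so this contributes at most $4\|\alpha\|^2$.

This proves (6).

*Step 3: Gaussian replacement.* Condition on the history before block $b$, and fix a candidate that agrees with the earlier samples. This determines which agents fail in a block up to and including $b$. They contribute zero to (3). For any other agent, use the candidate to define
$$v(\bar x)=\big(U_\ell^{-1/2}\psi^\circ_\ell(\bar x)\big)_{\ell\le m},\qquad v_t=v(\bar x_t).$$
Then $v_t$ is $\mathcal F_t$-measurable and $\|v_t\|\le\rho/\sqrt H$.

Rescale the summary at each level by $U_\ell^{-1/2}$. If the candidate is realized, the real summary is $\sum_tv_tz_t+g$, with $g$ standard Gaussian. The ideal summary has law $\mathcal N(a,I+B)$, where
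$$a=(U_\ell^{1/2}\theta)_{\ell\le m}+\frac H{\rho^5}\sum_{\rm main}v\,\langle\psi,\theta\rangle,\qquad B=\frac H{\rho^5}\sum_{\rm main}vv^\top.$$

Let $F\in[0,1]$ be $\Phi^Z_{i,b+1}$ as a function of the rescaled summary, and put $h(u,\Sigma)=\mathbb EF(u+\mathcal N(0,\Sigma))$. For $\Sigma\succeq I/2$, differentiating the Gaussian density gives $|\partial_v^jh|\le C\|v\|^j$ for $j\le3$. Index the rounds of the block by $1,\dots,H$ and set
$$u_t=a+\sum_{\tau\le t}v_\tau(z_\tau-\bar z_\tau),\qquad\Sigma_t=I+B-\sum_{\tau\le t}v_\tau v_\tau^\top.$$
Freeze both just before $\Sigma_t\succeq I/2$ would fail. This stopping rule is predictable, and $h(u_0,\Sigma_0)=\Phi^Z_{i,b}$.

We have $h(u,\Sigma_{t-1})=\mathbb Eh(u+\zeta v_t,\Sigma_t)$ for a scalar standard Gaussian $\zeta$. Taylor expansion at $(u_{t-1},\Sigma_t)$ therefore gives
$$h(u_t,\Sigma_t)-h(u_{t-1},\Sigma_{t-1})=(z_t-\bar z_t)\,\partial_{v_t}h+\tfrac12\big((z_t-\bar z_t)^2-1\big)\partial^2_{v_t}h+O(\|v_t\|^3).$$
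Because $z_t^2=1$, the second term is $O(|\bar z_t|\|v_t\|^2)$. By (5), the last two terms sum to $O(\rho^3/\sqrt H)$. Let $M_i$ be the sum of the first terms, and define
$$M_i'=F\Big(\sum_t v_tz_t+g\Big)-h\Big(\sum_t v_tz_t,\,I\Big),\qquad E_i=\Big\|a-\sum_tv_t\bar z_t\Big\|+\Big\|B-\sum_tv_tv_t^\top\Big\|_F.$$

If $E_i\le1/2$, nothing is frozen, and Pinsker's inequality for two Gaussians gives $|h(u_H,\Sigma_H)-h(\sum_t v_tz_t,I)|\le CE_i$. Otherwise we use $0\le h\le1$. In both cases,
$$\Phi^Z_{i,b+1}-\Phi^Z_{i,b}\le M_i+M_i'+C\min\{1,E_i\}+C\rho^3/\sqrt H.\tag{7}$$

*Step 4: averaging over agents.* For each candidate, $\sum_iM_i$ is a martingale with increments at most $Cn\rho/\sqrt H$. By (6), its total conditional variance is at most $Cn\rho^2$. Given the history of the block, the $M_i'$ are independent, centered and bounded by $1$. By (F3) and a union bound over candidates,
$$\mathbb E\max_Z\frac1n\sum_i(M_i+M_i')\le C\Big(\rho\sqrt{\Lambda/n}+\rho\Lambda/\sqrt H\Big)\le CN^{-6}.$$
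Here we used $n\ge N^{300}$ and $H\ge N^{296}$. The maximum covers the realized samples, however the adversary influenced them. The last term of (7) is also at most $CN^{-6}$.

*Step 5: the sampling error.* It remains to bound $E_i$ for the realized sample. Condition on the history of the block and on the pilot sample, and assume (1). By (5),
$$\|(U_\ell^{1/2}\theta)_\ell\|^2\le m\,\frac H{\rho^2}\cdot\frac{1+\rho N^6}T\le\frac{N^8}\rho.$$
The main sample consists of $\rho^5$ independent uniform rounds. Second moments give
$$\mathbb E\Big\|B-\sum_tv_tv_t^\top\Big\|_F\le\frac{\rho^2}{\rho^{5/2}},\qquad\mathbb E\Big\|\frac H{\rho^5}\sum_{t\in\rm main}v_t\bar z_t-\sum_tv_t\bar z_t\Big\|\le\frac{\rho N^3}{\rho^{5/2}}.$$

If the agent does not fail and its guard is correct, no sampled proposal is refused. By (4), replacing $\bar z_t$ with $\langle\psi(\bar x_t),\theta\rangle$ in the sampled sum then changes it by at most $\rho\sqrt H\,T^{-3}$. Hence
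$$\mathbb E\big[\min\{1,E_i\}\,\mathbf 1\{i\text{ has not failed by block }b\}\big]\le CN^4/\sqrt\rho+e^{-L}\le CN^{-6}.$$
Together with (7) and Step 4, this proves (3). ∎

### B. Proofs for Teams of Any Size

**Proof of Theorem 2.** Fix an agent. The argument uses only its own contexts. If $T\le\mathcal C$, the trivial bound $2T$ suffices, so assume $T>\mathcal C$.

If levels $1,\dots,j-1$ make no mistake, then by induction $A^j$ contains an optimal action and all its gaps are at most $48\Delta_j$. The sets are nested. So the agent's regret is at most
$$48\sum_t\Delta_{\ell_t}+48\sum_\ell\Delta_\ell M_\ell,$$
where $M_\ell$ counts all mistakes at level $\ell$.

Let $\hat M_\ell$ count the mistakes in rounds with $\ell_t=\ell$. Summing Lemma 2 over $s$ gives $\hat M_\ell\le C\mathcal C/\Delta_\ell^2$. The level is drawn after the predictions, so $\exp(\pi_\ell M_\ell/2-\hat M_\ell)$ is a supermartingale over time. Thus, with probability at least $1-e^{-L}$,
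$$\Delta_\ell M_\ell\le2\Delta_\ell(\hat M_\ell+L)/\pi_\ell\le C2^m\mathcal C.$$
A Chernoff bound gives $\sum_t\Delta_{\ell_t}\le2mT2^{-m}+L$ with the same probability.

The agent's regret is therefore at most $Cm\sqrt{\mathcal CT}\le CL^{7/2}\sqrt{KdT\kappa_1}$. A union bound over agents, levels and forecasters finishes the proof. ∎

**Lemma 2.** *For $1/T\le\Delta\le1$ and $s\le K$, there is a $(\Delta,s)$-forecaster that, with probability at least $1-e^{-L/2}$, makes at most $CKd\kappa_1L^4/\Delta^2$ mistakes in its activated rounds.*

**Proof.** We consider only activated rounds. Put $\Gamma=70dL^2$. Let $\tau^2=\sqrt K$ if $K\le d^2$, and $\tau^2=2\Gamma$ otherwise.

*Wide rounds.* Keep $d\times d$ matrices $V_k$, initially $I/S^2$, and let $V$ be their block diagonal. On a query $(x,A)$, let $w=\max_{k\in A}\|x\|_{V_k^{-1}}$. The round is *wide* if $w>\Delta/\tau$, and *narrow* otherwise.

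In a wide round, predict $0$ and duel a maximizing $k$ against $\mathrm{Unif}(A)$, with outcome $z$. Add $\omega xx^\top$ to $V_k$, where $\omega=\min\{1,w^{-2}\}$. By (F2), the numbers $h=\omega w^2$ sum to at most $2dL$ for each action. Hence there are at most $2KdL\tau^2/\Delta^2$ wide rounds.

*Experts.* An expert holds vectors $u,v\in\mathbb R^D$, initially zero. A *repair* with direction $\varphi$ and tolerance $a$ adds $\pm aV^{-1}\varphi/\|\varphi\|^2_{V^{-1}}$ to one of them, and does nothing if $\varphi=0$.

- In a wide round, the expert may repair $u$ with direction $\bar\varphi=|A|^{-1}\sum_{j\in A}e_j\otimes x$ and tolerance $w$. It then sets $b=\langle\bar\varphi,u\rangle$. Using the new $V_k$, it updates $u_k\leftarrow u_k+\omega V_k^{-1}x\,(z+b-\langle x,u_k\rangle)$, and updates $v_k$ by the same rule with the same $b$.
- In a narrow round, it may repair $v$ with directions $e_k\otimes x$, $k\in A$, and tolerance $\Delta$. Its prediction $f_e$ is $(\langle x,v_k\rangle)_{k\in A}$, centered and then clipped to $[-2,2]$.

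The class $\mathcal E$ has one expert for each list of at most
$$B=\lfloor K\Gamma/s\rfloor+K\lfloor\Gamma/\tau^2\rfloor$$
repairs. A repair is specified by its round, direction and sign, so $\log|\mathcal E|\le BL$.

*An accurate expert exists.* Consider a process that knows $\theta$. Whenever its error in an allowed direction exceeds the tolerance, it repairs toward $\theta$, repeating as needed. Each repair lowers the squared $V$-distance to $\theta$ by at least $a^2/\|\varphi\|_{V^{-1}}^2$. For $u$ this is at least $s$, because $\|\bar\varphi\|^2_{V^{-1}}\le w^2/s$. For $v$ it is at least $\tau^2$, within a single block $v_k$.

Now consider a regression update of $u_k$. The case of $v_k$ is identical. Write $z+b=\langle x,\theta_k\rangle+\xi+\iota$, where $\xi$ is the duel noise and $|\iota|\le w$. Put $r=\sqrt\omega\langle x,u_k-\theta_k\rangle$ and $\zeta=\sqrt\omega(\xi+\iota)$. Direct expansion shows that $\|u_k-\theta_k\|_{V_k}^2$ changes by
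$$\frac{h\zeta^2+2r\zeta-r^2}{1+h}\le(2\xi^2+4)h+X,\qquad X=\frac{2r\sqrt\omega\,\xi-r^2/2}{1+h}.$$

Since $\xi$ has variance proxy $8$, we have $\mathbb Ee^{X/32}\le1$ conditionally. Apply Ville's inequality and a union bound. Outside an event of probability $(2K+2T)e^{-L}$, all partial sums of $X$ are at most $32L$ for each of the $2K$ blocks, and every $\xi^2$ is at most $16L$.

For each block, the initial value plus all regression increments is then at most
$$1+32L+2dL(32L+4)\le\Gamma.$$
So $u$ is repaired at most $K\Gamma/s$ times, and each $v_k$ at most $\lfloor\Gamma/\tau^2\rfloor$ times. The process therefore coincides with some $e^*\in\mathcal E$, and $\|f_{e^*}-\nu\|_\infty\le2\Delta$ in every narrow round.

*Narrow rounds.* Start with weights $W_e=1$. Predict a minimizer $\hat\nu$ of
$$\sum_eW_e\big(\|f_e-\hat\nu\|_\infty-4\Delta\big)_+ .$$
By clipping, we may take it in $[-2,2]^A$. We have $(\|f\|_\infty-4\Delta)_+=\max_{\|g\|_1\le1}\{\langle g,f\rangle-4\Delta\|g\|_1\}$. Optimality therefore provides subgradients $g_e$ such that
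$$\sum_eW_eg_e=0,\qquad\|g_e\|_1\le1,\qquad\langle g_e,f_e-\hat\nu\rangle\ge4\Delta\|g_e\|_1,$$
with $\|g_e\|_1=1$ whenever $\|f_e-\hat\nu\|_\infty>4\Delta$.

Duel a uniform $k\in A$ against $\mathrm{Unif}(A)$. Let $\tilde z$ be the outcome clipped to $\pm(2+4\sqrt L)$. Its bias is at most $4e^{-L}\le\Delta$. Multiply $W_e$ by $1+Y_e$, where
$$Y_e=\gamma\,g_e(k)(\tilde z-\hat\nu(k)),\qquad\gamma=\Delta/(144L).$$
Then $|Y_e|\le1/2$, and the total weight is conserved. In particular, $W_e\le|\mathcal E|$.

If $\|f_e-\nu\|_\infty\le2\Delta$, then
$$\mathbb EY_e\ge\gamma\Delta\|g_e\|_1/|A|,\qquad \mathbb EY_e^2\le36L\gamma^2\|g_e\|_1/|A|.$$
Using $(1+Y)^{-1}\le1-Y+2Y^2$, we find that
$$W_e^{-1}\exp\Big(\frac{\gamma\Delta}{4s}\sum\|g_e\|_1\Big)$$
is a supermartingale when stopped before the first narrow round in which $e$ errs by more than $2\Delta$.

With probability at least $1-e^{-L}$, all these supermartingales stay below $|\mathcal E|e^L$. Every narrow mistake has $\|g_{e^*}\|_1=1$, so there are at most $CsBL^2/\Delta^2$ narrow mistakes. Both choices of $\tau$ give $sB\le2K\Gamma\kappa_1$ and $\tau^2\le CL^2\kappa_1$. Adding the wide rounds proves the lemma. ∎

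### C. Proofs for the Lower Bound

**Proof of Theorem 3.** We draw the instance at random, so the learner may be taken to be deterministic. The noise is $\mathcal N(0,R^2)$.

*The baseline bound.* This part follows Auer et al. (2002). Use $d$ phases of length $H=\lfloor T/d\rfloor$, with context $S_xe_j$ in phase $j$. For each agent and phase, one uniformly chosen action has mean $\Delta=\frac R4\sqrt{K/H}$ and the others have mean zero. The condition on $T$ ensures Assumption 1.

Fix all these choices but one, and compare with the instance in which the remaining bonus is removed. The KL divergence from that instance, averaged over the remaining choice, is $H\Delta^2/(2KR^2)=1/32$. By Pinsker's inequality, the good action is played with probability at most $1/K+1/8\le5/8$. This gives regret $cRn\sqrt{KdT}$.

It remains to treat $\kappa:=\kappa_p\ge C_0\log(2nK)$. Here $\varepsilon$ denotes a sufficiently small constant, and $C_0$ is a sufficiently large one.

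*Construction.* Use $M=\lceil\varepsilon d\kappa\rceil$ epochs of length $H=\lfloor T/M\rfloor$, followed by zero contexts. Set
$$\gamma^2=\frac\kappa{2d},\qquad\alpha^2=\frac{\varepsilon K}{dH\kappa}\le\frac{2\varepsilon K}T .$$
Draw $w\sim\mathcal N(0,I_{nKd})$ and let $\theta_{i,a}=R\alpha\sqrt{6d}\,w_{i,a}/S_x$. During an epoch, agent $i$ sees the fixed context $S_xg_i/\sqrt{6d}$, so its means are $R\alpha\langle g_i,w_{i,a}\rangle$. We enforce boundedness at the end.

Let $\mathcal H$ be the history before an epoch, including the earlier labels defined next. Inductively, $w\mid\mathcal H\sim\mathcal N(\bar w,\Sigma)$ with $\Sigma\preceq I$. Draw independent uniform labels $k_i\in[K]$.

For a shared context, define $\Pi z=\sum_iz_{i,k_i}$. For local contexts, define $\Pi z=(z_{i,k_i})_i$. In both cases $\Pi\Pi^\top=pI$ and $\operatorname{tr}\Pi^\top\Pi=nd$. Using fresh Gaussians, set
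$$z=w-\bar w+\mathcal N(0,I-\Sigma),\qquad g=\gamma\Pi z+\mathcal N\big(0,(1-p\gamma^2)I\big).$$
Let $g_i$ be $g$ in the shared case and its $i$th block in the local case.

Then $g$ is standard Gaussian and independent of $(\mathcal H,k)$. Given the labels, both contexts and rewards are linear Gaussian observations of $w$, which continues the induction.

*Uncertainty persists.* The noise in the observation $g$ has covariance at least $I/2$. So it adds at most $2\gamma^2nd=n\kappa$ to $\operatorname{tr}\Sigma^{-1}$. The rewards of an epoch add $\alpha^2Hnd=\varepsilon nK/\kappa$ in expectation. Since $\kappa^2\le K$, before every epoch we have
$$\mathbb E\operatorname{tr}(I-\Sigma)\le\mathbb E\operatorname{tr}(\Sigma^{-1}-I)\le2\varepsilon nKd.\tag{8}$$

*The labelled actions are good.* Given $(\mathcal H,k,g)$, we have $w=\bar w+\gamma\Sigma\Pi^\top g+\tilde w$, where $\tilde w$ is centered Gaussian with covariance at most $I$. Hence $\langle g_i,w_{i,a}\rangle=\gamma d\,\mathbf 1\{a=k_i\}+e_{i,a}$, where
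$$e_{i,a}=\gamma(\|g_i\|^2-d)\mathbf 1\{a=k_i\}+\langle g_i,\bar w_{i,a}\rangle+\langle g_i,\tilde w_{i,a}\rangle-\gamma\big\langle g_i,[(I-\Sigma)\Pi^\top g]_{i,a}\big\rangle.$$

For each of the two middle terms, the expected maximum absolute value over $a$ is at most $\sqrt{2d\log2K}$. For $\bar w$, this follows from Jensen's inequality and the independence of $g$ and $\mathcal H$.

For the last term, independence of the labels gives $\mathbb E\,\Pi^\top\Pi\preceq I/K+\bar\Pi^\top\bar\Pi$, where $\bar\Pi=\mathbb E\Pi$ and $\|\bar\Pi\|_F^2=nd/K$. By (8),
$$\mathbb E\|(I-\Sigma)\Pi^\top g\|^2\le nd(2\varepsilon+1/K).$$
Cauchy–Schwarz now yields
$$\mathbb E\sum_i\max_a|e_{i,a}|\le\gamma nd\Big(\sqrt{2/d}+4\sqrt{\log(2K)/\kappa}+\sqrt{2\varepsilon+1/K}\Big)\le\frac{\gamma nd}8.\tag{9}$$

*The labelled actions are hard to find.* Given $\mathcal H$, the vector $w^\perp=w-\Sigma z$ is independent of $z\sim\mathcal N(0,I)$. Fix $i$, and condition on $\mathcal H$, $w^\perp$, $g$ and $(k_j,z_j)_{j\ne i}$.

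Subtract the other agents' contributions from $g_i$ and normalize. This gives a known standard Gaussian vector
$$\tilde g=\tilde\gamma z_{i,k_i}+\mathcal N(0,(1-\tilde\gamma^2)I),\qquad\tilde\gamma^2=\frac{\gamma^2}{1-(p-1)\gamma^2}\le2\gamma^2.$$
The label $k_i$ is still uniform. Using independent standard Gaussians $u_a$, we can realize the conditional law of $z_i$ as
$$z_{i,a}=u_a+\mathbf 1\{a=k_i\}h_a,\qquad h_a=\tilde\gamma\tilde g-\big(1-\sqrt{1-\tilde\gamma^2}\big)u_a.$$
Since $d\ge C_0\log K$, we have $\mathbb E\max_a\|u_a\|^2\le2d$. Therefore $\mathbb E\max_a\|h_a\|^2\le6\kappa$.

Condition also on $u$. Let $Q_a$ be the law of the epoch when $k_i=a$, and let $Q_0$ be its law when $z_i=u$. Write the mean reward of group $J$ as $R\alpha\langle\varphi_{t,J},w\rangle$. Stop the epoch before
$$\sum_{t,J,a}\|(\Sigma\varphi_{t,J})_{i,a}\|^2$$
would exceed $10Hd$. Under the true law, the unstopped sums have total expectation at most $Hnd$ over all $i$. So the probability of stopping, averaged over $i$, is at most $1/10$.

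The reward means under $Q_a$ and $Q_0$ differ by $R\alpha\langle(\Sigma\varphi_{t,J})_{i,a},h_a\rangle$. The stopped laws therefore satisfy
$$\mathbb E\,\frac1K\sum_a\mathrm{KL}(Q_0\|Q_a)\le\frac{\alpha^2}{2K}\cdot10Hd\cdot6\kappa=30\varepsilon.$$
By Pinsker's and Jensen's inequalities, in every round of the epoch,
$$\frac1n\sum_i\Pr(a_i(t)=k_i)\le\frac1{10}+\frac1K+\sqrt{15\varepsilon}\le\frac12.$$
Together with (9), each round costs at least $R\alpha\gamma nd/4$ in expectation. The total is at least
$$R\alpha\gamma ndMH/4\ge\tfrac\varepsilon8Rn\sqrt{KdT\kappa}.\tag{10}$$

*Boundedness.* Suppose every $\|w_{i,a}\|^2$ and every $\|g_i\|^2$ is at most $6d$. Then $\alpha^2\le2\varepsilon K/T$ and the condition on $T$ give Assumption 1. This event fails with probability at most $n(K+d^2)e^{-d}$.

If $w$ violates these bounds, use zero parameters and zero contexts. If a context violates them, use zero contexts from that epoch on. The regret of the unmodified construction has $L^2$ norm at most $CR\alpha MHnd\sqrt K$. By Cauchy–Schwarz, the modification removes at most a fraction
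$$C\sqrt{Kd\,n(K+d^2)e^{-d}}$$
of the left side of (10). This fraction is below $1/2$ because $d\ge C_0\log(2nK)$. Some fixed choice of the parameters attains the remaining average regret, which proves the theorem. ∎
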